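# LONG-STEP PRIMAL-DUAL AFFINE SCALING CAN FAIL IN LINEAR OPTIMIZATION, WITH A SHARP STEP SIZE THRESHOLD FOR SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

The feasibility step of Kheirfam and Mahdavi-Amiri preserves complementarity to first order. Up to a scalar factor, the Nesterov–Todd affine scaling step is of the same kind. We study both steps without centering, when a common primal-dual step length is a fraction $\gamma_k$ of the distance to the boundary. For every constant fraction in $(0,1)$ we construct strictly feasible linear programs on which the methods stall from suitable starting points. The program can be nondegenerate with eleven variables. Alternatively, if constraints may be repeated, the start can be perfectly centered. For the class of all symmetric cones the critical fraction is $k^{-1/2}$. Both methods succeed on every strictly feasible problem if $\sum\gamma_k=\infty$ and eventually $\gamma_k\le k^{-1/2}$. Both can fail if eventually $\gamma_k\ge Ck^{-1/2}$ with $C>1$. For fractions bounded away from zero, Nesterov–Todd affine scaling fails from an open set of starting points on a small semidefinite program.

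Keywords: interior-point methods, symmetric cone optimization, feasibility step, primal-dual affine scaling, global convergence

Classification: 90C51, 90C05, 90C22

## 1. INTRODUCTION

The analysis of interior-point methods usually relies on short steps and on centering, whereas implementations move a fixed fraction of the way to the boundary. Roos [16] designed an infeasible method for linear optimization (LO) in which each short feasibility step is followed by centering steps. Gu et al. [7] carried it over to symmetric cone optimization (SCO) with the scaling of Nesterov and Todd (NT) [15]. Mansouri and Roos [10] for LO, and Kheirfam and Mahdavi-Amiri [9] for SCO, used a feasibility step whose scaled primal and dual directions sum to zero. Such a step disturbs complementarity only in second order. It is therefore natural to ask whether it can be taken with a long step length and with no centering.

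The same question arises for affine scaling, and for the primal method in LO much is known. Vanderbei et al. [20] proved convergence for every fraction below one on nondegenerate problems. Tsuchiya and Muramatsu [18] removed nondegeneracy for fractions up to $2/3$. Mascarenhas [11] gave a degenerate counterexample for the fraction $0.999$.

For the primal-dual method, Monteiro et al. [12] proved polynomiality with very short steps, and Tunçel [19] controlled the steps by a potential function. Bruin et al. [2] found chaotic behavior for a different, Dikin-type direction. In semidefinite optimization, Muramatsu [13] showed that the primal method can fail. Muramatsu and Vanderbei [14] showed the same for three primal-dual directions, but proved that the NT direction always succeeds on their example. To our knowledge, it has remained undecided whether primal-dual affine scaling with a fixed fraction always converges to optimality, both in LO and for the NT direction.

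Our starting point is that an NT affine scaling step is a step of the type used in [9], followed by multiplication by a scalar. We treat the two methods together, always with a common primal and dual step length and on strictly feasible problems. Let $\gamma_k$ be the fraction used in iteration $k$.

- **No constant fraction is safe in LO** (Theorem 4.4). For every $\gamma\in(0,1)$ there is a nonempty open set of programs with eleven variables on which both methods fail from suitable starting points. Thus, in contrast with the primal method, neither a small fraction nor nondegeneracy helps. On larger programs with repeated constraints, failure occurs from $x=s=\xi e$. We do not claim that the bad starting points have positive measure.
- **The threshold for SCO is $k^{-1/2}$, including the constant** (Theorems 3.3 and 5.2). Both methods always succeed if $\sum\gamma_k=\infty$ and $\gamma_k\le k^{-1/2}$ for large $k$. Both can fail on one second-order cone if $\gamma_k\ge Ck^{-1/2}$ for large $k$, where $C>1$.
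- **NT affine scaling can fail from an open set of starting points** (Theorem 5.3). This holds whenever $\inf\gamma_k>0$, on a semidefinite formulation of $\min\{\zeta^2:\zeta\ge1\}$.

Section 2 fixes the notation and describes the methods. Section 3 analyzes the step and proves convergence. Section 4 constructs the linear counterexamples, and Section 5 the nonpolyhedral ones. Section 6 lists what remains open.

## 2. PRELIMINARIES

### 2.1. Euclidean Jordan algebra

Throughout, $V$ is a Euclidean Jordan algebra of rank $r$ with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, its norm $\|\cdot\|$, and the order $\preceq$ defined by $\mathcal K$. Eigenvalues are ordered as $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. We write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

The following facts are in [4]. For $a\in\operatorname{int}\mathcal K$, the map $P(a)$ is a self-adjoint automorphism of $\mathcal K$, and

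$$P(a)^{1/2}=P(a^{1/2}),\qquad \det(P(a)x)=\det(a)^2\det(x),\qquad (P(a)x)^{-1}=P(a)^{-1}x^{-1},$$

the last for invertible $x$. A Jordan frame $c_1,\dots,c_r$ gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. If $a=\sum a_ic_i$, then $L(a)$ and $P(a)$ act on $V_{ij}$ as multiplication by $(a_i+a_j)/2$ and $a_ia_j$, respectively.

**Lemma 2.1.** ([8], [6]) If $x\preceq y$, then $\lambda_i(x)\le\lambda_i(y)$ for all $i$. If $a\in\operatorname{int}\mathcal K$, then $x$ and $P(a)x$ have the same number of positive eigenvalues.

**Lemma 2.2.** ([15], Proposition 21 in [17], Proposition 3.2.4 in [21]) For $x,s\in\operatorname{int}\mathcal K$ there is a unique scaling point $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. Put
$$v=P(w)^{-1/2}x=P(w)^{1/2}s.$$
Then $v^2$, $P(x^{1/2})s$ and $P(s^{1/2})x$ have the same eigenvalues. These do not change when $(x,s)$ is replaced by $(P(a)x,P(a)^{-1}s)$ with $a\in\operatorname{int}\mathcal K$.

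### 2.2. Problem background

Let $A:V\to\mathbb R^m$ be surjective. We consider the pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$

A pair $(x,s)$ of interior points is *strictly feasible* for $(b,c)$ if $Ax=b$ and $s\in c+\operatorname{range}A^T$. The problem is strictly feasible if such a pair exists.

For $\chi\in\{0,1\}$, the search direction is the unique solution of

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=c-A^Ty-s,\qquad \Delta x+P(w)\Delta s=-\chi x. \tag{1}$$

Neither $\Delta x$ nor $\Delta s$ depends on $y$, so we usually omit $y$.

---

**Algorithm 1: NT steps without centering**

**Input:** $\chi\in\{0,1\}$; fractions $\gamma_0,\gamma_1,\ldots\in(0,1)$; interior points $x^0,s^0$, strictly feasible if $\chi=1$.

**for** $k=0,1,2,\dots$ **do**

1. Solve (1) at $(x^k,s^k)$.
2. Set $\bar\alpha_k:=\sup\{\alpha: x^k+\alpha\Delta x\in\mathcal K,\ s^k+\alpha\Delta s\in\mathcal K\}$ and $\alpha_k:=\min\{1,\gamma_k\bar\alpha_k\}$.
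3. Set $(x^{k+1},s^{k+1}):=(x^k,s^k)+\alpha_k(\Delta x,\Delta s)$.
4. If $\alpha_k=1$, stop.

---

The case $\chi=0$ is the *feasibility method*. It uses the direction of [9], where the step length is $1/(6.04r)$ and centering follows. Each step multiplies the residuals by $1-\alpha_k$. The method *succeeds* if it stops, in which case it has found a strictly feasible pair.

The case $\chi=1$ is the *affine scaling method*. Each step multiplies the gap $\langle x,s\rangle$ by $1-\alpha_k$, and so $\bar\alpha_k\le1$. The method *succeeds* if the gap tends to zero. A method that does not succeed *fails*.

We call a step $(x,s)\to(x',s')$ between interior pairs *balanced* if $(x'-x)+P(w)(s'-s)=0$. Equivalently, for some $d\in V$,

$$x'=P(w)^{1/2}(v+d),\qquad s'=P(w)^{-1/2}(v-d). \tag{2}$$

The *size* of the step is $\sigma=\max_i|\lambda_i(\hat d)|<1$, where $\hat d=P(v)^{-1/2}d$. Since $v\pm d=P(v)^{1/2}(e\pm\hat d)$, the size is the fraction of the way to the boundary. In particular, a step of the feasibility method with $\alpha_k<1$ is balanced and has size $\gamma_k$.

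**Lemma 2.3.** Let $(x,s)$ and $(x',s')$ be strictly feasible, let $0<\alpha<2$, and put $\beta=1-\alpha/2$. The affine scaling method with fraction $\gamma$ moves from $(x,s)$ to $(x',s')$ with step length $\alpha$ if and only if $(x,s)\to(x',s')/\beta$ is a balanced step whose size satisfies

$$1-\gamma=\beta(1-\sigma). \tag{3}$$

In that case $\|d\|=\alpha\|v\|/(2\beta)$.

*Proof.* Put $(\Delta x,\Delta s)=(x'-x,s'-s)/\alpha$. Because $P(w)s=x$,
$$(x'/\beta-x)+P(w)(s'/\beta-s)=\frac\alpha\beta\big(\Delta x+P(w)\Delta s+x\big).$$
Hence the step is balanced exactly when $(\Delta x,\Delta s)$ solves (1) with $\chi=1$. The scaled directions are then $-v/2\pm(\beta/\alpha)d$. Thus $\alpha/\bar\alpha=\alpha/2+\beta\sigma$, and $\alpha=\gamma\bar\alpha$ is equivalent to (3). The two scaled directions are orthogonal, which gives the value of $\|d\|$. □

## 3. ANALYSIS OF THE BALANCED STEP

### 3.1. Effect of one step

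For matrices, part (ii) of the next lemma is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [1]. The formula for $\operatorname{tr}v'$ used in part (iv) is that of Fuchs and Caves [5].

**Lemma 3.1.** Let $v'$ be the $v$-vector after a balanced step (2) of size $\sigma$. Then

(i) $\|v'\|^2=\|v\|^2-\|d\|^2$ and $\det(v')^2=\det(v)^2\det(e-\hat d^{\,2})$;

(ii) $\lambda_i(v')\le\lambda_i(v)$ for all $i$;

(iii) $\lambda_r(v')\ge(1-\sigma^2)\lambda_r(v)$;

(iv) $\operatorname{tr}v-\operatorname{tr}v'\le\sqrt r\,\sigma\|d\|$.

*Proof.* By Lemma 2.2 we may compute the eigenvalues of $v'$ from the pair $X=v+d$, $S=v-d$. Part (i) follows from $\|v'\|^2=\langle X,S\rangle$ and $\det(v')^2=\det X\det S$.

For $t>0$ we have $S+t^2S^{-1}\succeq2te$, and hence
$$X-t^2S^{-1}\preceq2(v-te).$$
The map $P(S^{1/2})$ sends the left side to $P(S^{1/2})X-t^2e$. By Lemma 2.1, $v'$ has no more eigenvalues above $t$ than $v$ has. This proves (ii).

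With $t=(1-\sigma^2)\lambda_r(v)$ we have
$$X^{-1}+S^{-1}=2P(v)^{-1/2}(e-\hat d^{\,2})^{-1}\preceq\frac{2v^{-1}}{1-\sigma^2}\preceq\frac2t\,e\preceq S^{-1}+\frac{S}{t^2}.$$
Therefore $P(X^{1/2})S\succeq t^2e$, which is (iii).

Finally, let $w'=\sum w_ic_i$ be the spectral decomposition of the scaling point of $(X,S)$. Put $v_i=\langle c_i,v\rangle$ and $d_i=\langle c_i,d\rangle$. From $P(w')S=X$ we get $w_i^2(v_i-d_i)=v_i+d_i$. Thus
$$\operatorname{tr}v'=\langle w',S\rangle=\sum_i\sqrt{v_i^2-d_i^2}.$$
Since $-\sigma v\preceq d\preceq\sigma v$, we have $|d_i|\le\sigma v_i$. Hence
$$\operatorname{tr}v-\operatorname{tr}v'\le\sum_i\frac{d_i^2}{v_i}\le\sigma\sum_i|d_i|\le\sqrt r\,\sigma\|d\|.\qquad\square$$

### 3.2. A bound for the total length

**Lemma 3.2.** Suppose that the problem is strictly feasible, $\sum\gamma_k=\infty$, and one of the two methods fails. Then there is an infinite sequence of consecutive balanced steps with
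$$\sigma_k\le\gamma_k,\qquad\sum\sigma_k=\infty,\qquad\sum\|d_k\|<\infty.$$

*Proof.* Let $\chi=1$. Failure means $\sum\alpha_k<\infty$. Multiply the $k$th iterate by $\prod_{j<k}(1-\alpha_j/2)^{-1}$. By Lemma 2.3 the new pairs are joined by balanced steps, and $\sigma_k\le\gamma_k\le\sigma_k+\alpha_k/2$. Lemmas 2.3 and 3.1(i) give $\|d_k\|\le\alpha_k\|v_0\|$. This proves the claim.

Let $\chi=0$, so that $\sigma_k=\gamma_k$. Take a strictly feasible pair $(\bar x,\bar s)$ and put
$$p=x^0-\bar x,\qquad q=s^0-\bar s,\qquad\nu_k=\prod_{j<k}(1-\alpha_j).$$
The points $\tilde x^k=\bar x+\nu_kp$ and $\tilde s^k=\bar s+\nu_kq$ stay in a compact subset of $\operatorname{int}\mathcal K$. Moreover, $x^k-\tilde x^k\in\ker A$ and $s^k-\tilde s^k\in\operatorname{range}A^T$. Therefore
$$\langle x^k,\tilde s^k\rangle+\langle\tilde x^k,s^k\rangle=\langle x^k,s^k\rangle+\langle\tilde x^k,\tilde s^k\rangle.$$
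The right side is bounded by Lemma 3.1(i), so the iterates are bounded.

Put $h_k=\nu_k-\nu_{k+1}>0$. The vectors $x^{k+1}-x^k+h_kp$ and $s^{k+1}-s^k+h_kq$ are orthogonal. With (2) this yields
$$\frac{\|d_k\|^2}{h_k}=\langle x^{k+1}-x^k,q\rangle+\langle p,s^{k+1}-s^k\rangle+h_k\langle p,q\rangle.$$
The right side telescopes, so $\sum\|d_k\|^2/h_k<\infty$. Since $\sum h_k\le1$, the Cauchy–Schwarz inequality gives $\sum\|d_k\|<\infty$. □

### 3.3. Convergence

**Theorem 3.3.** Suppose that $\sum\gamma_k=\infty$ and $\gamma_k\le k^{-1/2}$ for all large $k$. Then both methods succeed on every strictly feasible problem over every symmetric cone, from every starting point allowed in Algorithm 1.

*Proof.* Otherwise take the sequence of Lemma 3.2. By Lemma 3.1(ii), each $\lambda_i(v_k)$ decreases to a limit. Let $p$ be the number of zero limits. If $p=0$, then $\sigma_k\le\|d_k\|/\lambda_r(v_k)$ is summable, which is false. So $p\ge1$.

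By Lemma 3.1(ii) and (iv), for large $k$ the sum of the $p$ smallest eigenvalues of $v_k$ is at most
$$\sum_{j\ge k}(\operatorname{tr}v_j-\operatorname{tr}v_{j+1})\le\sqrt{r/k}\,\sum_{j\ge k}\|d_j\|=o(k^{-1/2}).$$
Consequently,

$$\det v_k=o(k^{-p/2}). \tag{4}$$

We now bound the determinant from below. Lemma 3.1(iii) gives $1/\lambda_r(v_k)=O(k)$. Let $e_k$ be the sum of the idempotents belonging to the $r-p$ largest eigenvalues of $v_k$. These eigenvalues are bounded away from zero. Thus, on every Peirce space on which $L(e_k)\ne0$, the map $P(v_k)^{-1/2}$ is multiplication by a number of order $O(\sqrt k)$. Since $\|\hat d_k\|\le\sqrt{r/k}$,
$$\langle\hat d_k^{\,2},e_k\rangle=\langle\hat d_k,L(e_k)P(v_k)^{-1/2}d_k\rangle=O(\|d_k\|).$$
Also $\langle\hat d_k^{\,2},e-e_k\rangle\le p\sigma_k^2\le p/k$. Lemma 3.1(i) now gives
$$\log\frac{\det v_k}{\det v_{k+1}}\le\frac12\|\hat d_k\|^2+O(k^{-2})\le\frac p{2k}+O(\|d_k\|+k^{-2}).$$
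The error terms are summable. Hence $k^{p/2}\det v_k$ is bounded away from zero, contradicting (4). □

## 4. CONSTANT FRACTIONS IN LINEAR OPTIMIZATION

Here $\mathcal K=\mathbb R^n_+$, and products of vectors are componentwise. We add to a linear program one inequality whose slack and multiplier are both very small. They will block the step alternately, so that both shrink by about $1-\gamma^2$ every two iterations. The difficulty is that the slack is a linear function of the other variables, and these converge to a point where their direction field is smooth. We show that such a function can nevertheless oscillate forever, because the expansion of the iterates has two independent terms of order four. The expansion is of the kind used for numerical integrators [3].

### 4.1. A product of primal-dual pairs

Fix a strictly feasible pair $\bar z=(\bar x,\bar s)$, and put $\mathcal M=\ker A\times\operatorname{range}A^T$. For $z=(x,s)$ and $z'=(x',s')$ write
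$$[z,z']=xs'+sx'.$$
A step $z\to z+D$ between positive pairs is balanced exactly when $[z,D]=0$. Its size is the largest relative change of a component.

The map $[\bar z,\cdot\,]:\mathcal M\to\mathbb R^n$ is bijective, as it is the usual Newton system. We may therefore define a commutative bilinear product by

$$z\star z'\in\mathcal M,\qquad[\bar z,z\star z']=-[z,z']. \tag{5}$$

Let $u_1\in\bar z+\mathcal M$ be determined by $[\bar z,u_1]=0$, and set
$$u_2=u_1\star u_1,\qquad u_3=u_1\star u_2,\qquad u_4=u_1\star u_3,\qquad u_{22}=u_2\star u_2.$$

**Lemma 4.1.** Consider the program with ten variables
$$\min\Big\{\sum_{j=1}^5x_{j1}:\ x_{j1}+x_{j2}=1\ \ (j=1,\dots,5),\ x\ge0\Big\}.$$
It has a strictly feasible pair $\bar z$ for which the primal parts of $\bar z,u_1,u_2,u_3,u_4,u_{22}$ are linearly independent.

*Proof.* All definitions split into five blocks. In one block choose $\theta=(\theta_1,\theta_2)$ with $-1<\theta_1<1<\theta_2$, and take the strictly feasible pair
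$$\bar x=\frac{(\theta_2-1,\ 1-\theta_1)}{\theta_2-\theta_1},\qquad\bar s=\frac{(1+\theta_2,\ 1+\theta_1)}{\theta_2-\theta_1}.$$
Divide primal vectors componentwise by $\bar x$ and dual vectors by $\bar s$. Equation (5) keeps its form, $\bar z$ becomes $(e,e)$, and $\mathcal M$ consists of the pairs
$$m(\kappa,\kappa')=\big(\kappa(e-\theta),\ \kappa'(e+\theta)\big).$$
In particular, $u_1=(\theta,-\theta)=\bar z-m(1,1)$.

Put $p=\theta_1+\theta_2$, $q=-\theta_1\theta_2$ and $a=q-p-1$. Using $\theta^2=p\theta+qe$ in (5), we find $u_2=m(q-p,q+p)$. We also find $u_1\star m(\kappa,\kappa')=m(\iota,\iota')$ with
$$\iota=-\kappa-\tfrac a2(\kappa+\kappa'),\qquad\iota+\iota'=-q(\kappa+\kappa').$$
The first coordinate of $m(\kappa,\kappa')\star m(\kappa,\kappa')$ is $a\kappa\kappa'$. Thus the first coordinates of $\bar z-u_1,u_2,u_3,u_4,u_{22}$ are
$$1,\qquad1+a,\qquad-(1+a+aq),\qquad1+a+aq+aq^2,\qquad a(q^2-p^2).$$
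They arise from $1,a,ap^2,aq,aq^2$ by an invertible linear transformation.

For the five blocks take $\theta=(0,2),(0,3),(0,4),(\frac12,2),(-\frac12,2)$. In the first three we have $q=0$, and $(1,-a,-ap^2)$ takes the independent values $(1,3,12)$, $(1,4,36)$, $(1,5,80)$. In the last two, $a\ne0$ and $q=-1,1$, so the two values of $(aq,aq^2)$ are independent.

Hence the primal parts of $\bar z-u_1,u_2,u_3,u_4,u_{22}$ form a basis of $\ker A$. Since $\bar x\notin\ker A$, the lemma follows. □

### 4.2. A cubic equation for the step lengths

Fix $\rho\in(3/4,1)$ and put

$$\omega=3-\frac{\rho^2(1-\rho)}{1+\rho+\rho^2}. \tag{6}$$

Then $2<\omega<3$, and $\omega$ is strictly increasing in $\rho$.

Let $B_j$ be the Banach space of scalar or vector sequences $(a_k)_{k\ge0}$ with finite norm $\sup_k\rho^{-jk}|a_k|$. For a scalar sequence $\tau\in B_1$ define
$$h_k=\tau_k-\tau_{k+1},\qquad E_k=\sum_{j\ge k}\tau_jh_j,\qquad F_k=\sum_{j\ge k}(\tau_j^2+E_j)h_j,$$
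$$Y_k=\tau_k^3+F_k-\omega\tau_kE_k.$$

**Lemma 4.2.** For $\eta\in B_1$, let $\Psi(\eta)$ be the sequence $(h_kY_k)$ computed from $\tau_k=\rho^k(1+\eta_k)$. Then $\Psi:B_1\to B_5$ is a continuous polynomial map, $\Psi(0)=0$, and $\Psi'(0)$ has a bounded right inverse.

*Proof.* For $\tau_k=\rho^k$ we have
$$h_k=(1-\rho)\rho^k,\qquad E_k=\frac{\rho^{2k}}{1+\rho},\qquad F_k=\frac{(2+\rho)\rho^{3k}}{(1+\rho)(1+\rho+\rho^2)}.$$
By (6), $Y_k=0$. The sequence $hY$ is quartic in $\tau$, and the perturbation $(\rho^k\eta_k)$ lies in $B_2$. So every nonconstant term of $\Psi$ is a bounded multilinear map into $B_5$.

Let $(T\eta)_k=\eta_{k+1}$. The derivatives of $\tau_k$, $h_k$ and $E_k$ at $\eta=0$ are $\rho^k\eta_k$, $\rho^k((I-\rho T)\eta)_k$ and $\rho^{2k}(g(T)\eta)_k$, where
$$g(t)=\frac{2-\rho-\rho t}{1-\rho^2t}.$$
It follows that $(\Psi'(0)\eta)_k=(1-\rho)\rho^{4k}(\psi(T)\eta)_k$, where
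$$\psi(t)=3+\frac{(1-\rho)(2+g(t))+\frac{2+\rho}{1+\rho}(1-\rho t)}{1-\rho^3t}-\omega\Big(\frac1{1+\rho}+g(t)\Big).$$
Clearing denominators gives
$$\psi(t)=\frac{2\rho^2(1-\rho)^2}{1+\rho+\rho^2}\cdot\frac{(1-t)(1-t/t_0)}{(1-\rho^2t)(1-\rho^3t)},\qquad t_0=\frac2{\rho(2+2\rho+\rho^2)}.$$

On $B_1$ the operator $T$ has norm $\rho$, so $I-T$, $I-\rho^2T$ and $I-\rho^3T$ are invertible. The right shift $R$ has norm $1/\rho$ and satisfies $(T-t_0I)R=I-t_0R$. The last operator is invertible, because $\rho>3/4$ implies $t_0<\rho$. Hence $\psi(T)$ has a bounded right inverse. □

### 4.3. Construction of a stalled sequence

For $\varphi\in\mathbb R^n$ write $f(x,s)=\varphi^Tx$. The *extended program* is

$$\min\{c^Tx:\ Ax=b,\ x_0-\varphi^Tx=0,\ x\ge0,\ x_0\ge0\}. \tag{7}$$

If $s_0$ is the dual slack of $x_0$, dual feasibility reads $s+s_0\varphi\in c+\operatorname{range}A^T$.

**Lemma 4.3.** Let $\gamma\in(0,1)$ satisfy $1-\gamma^2\le\rho^{10}$, and suppose that

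$$f(\bar z)=f(u_1)=f(u_2)=f(u_3)=0,\qquad f(u_{22})=-(1+\omega)f(u_4)\ne0. \tag{8}$$

Then (7) is strictly feasible, and the following hold for the constant fraction $\gamma$.

(i) The affine scaling method fails on (7) from some starting point.

(ii) There is a starting point from which, for every $\bar t\in(0,1)$, the feasibility method fails on (7) with data $\bar t(b,c)$. Its residuals do not tend to zero.

*Proof.* Upper signs refer to (i) and lower signs to (ii). We build a sequence from a small number $\varepsilon$ and a small $\eta\in B_1$, and then choose $\eta$ so that it is a run of the method.

*The new variables.* Put
$$\tau_k=\varepsilon\rho^k(1+\eta_k),\qquad h_k=\tau_k-\tau_{k+1},\qquad t_k=1\mp\tau_k.$$
Let $\sigma_k=\gamma-(1-\gamma)h_k/t_k$ in case (i), and $\sigma_k=\gamma$ in case (ii). Define

$$x_0^k=\varepsilon^5\prod_{j<k}\big(1+(-1)^j\sigma_j\big),\qquad s_0^k=\varepsilon^5\prod_{j<k}\big(1-(-1)^j\sigma_j\big). \tag{9}$$

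For $\sigma_j\equiv\gamma$, both products are $O((1-\gamma^2)^{k/2})=O(\rho^{5k})$. In general they differ from these by exponentials of the partial sums of sequences in $B_1$ that depend analytically on $(\varepsilon,\eta)$. Thus each sequence in (9) is $\varepsilon^5$ times an analytic function of $(\varepsilon,\eta)$ with values in $B_5$.

*The old variables.* Let $u_0\in-(0,\varphi)+\mathcal M$ satisfy $[\bar z,u_0]=0$. Put
$$H_k=\pm h_ku_1,\qquad G_k=(s_0^{k+1}-s_0^k)u_0,\qquad Q(D,D')_k=-\Big(\sum_{j\ge k}D_j\Big)\star D'_k.$$
We seek a sequence $D\in B_1$ of pairs with

$$D=H+G+Q(D,D). \tag{10}$$

The bilinear map $Q$ is bounded from $B_i\times B_j$ to $B_{\min(i+j,5)}$, with a common bound for $1\le i,j\le5$. Let $D$ be the sum of all nested $Q$-products of the letters $H$ and $G$. There are at most $8^j$ such terms with $j$ letters. So for small $\varepsilon$ the series converges absolutely in $B_1$, depends analytically on $(\varepsilon,\eta)$, and solves (10).

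The terms that contain $G$ or have at least five letters form a series that converges in $B_5$. Its sum is $\varepsilon^5$ times an analytic $B_5$-valued function. The remaining terms, of degrees one to four in $H$, are
$$\pm hu_1,\qquad-h\tau u_2,\qquad\pm h(\tau^2+E)u_3,\qquad-h(\tau^3+\tau E+F)u_4-h\tau Eu_{22}.$$
By (8), $f$ annihilates the first three and maps the fourth to $-f(u_4)hY$.

*Matching the slack.* It follows that, for $\varepsilon\ne0$, the equations

$$f(D_k)=x_0^{k+1}-x_0^k\qquad(k\ge0) \tag{11}$$

are equivalent to

$$f(u_4)\Psi(\eta)=\varepsilon\,\Theta(\varepsilon,\eta), \tag{12}$$

where $\Theta$ is analytic near $(0,0)$ with values in $B_5$. Restrict $\eta$ to the range of the right inverse in Lemma 4.2. The implicit function theorem gives an analytic solution $\eta(\varepsilon)$ of (12) with $\eta(0)=0$.

*Verification.* Fix a small $\varepsilon>0$, so that all $h_k$ are positive and all $\sigma_k$ are close to $\gamma$. Put
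$$z^k=(x^k,s^k)=\bar z-\sum_{j\ge k}D_j.$$
These pairs are positive. Summing (10) and (11) gives
$$z^k\in t_k\bar z-s_0^k(0,\varphi)+\mathcal M,\qquad\varphi^Tx^k=x_0^k.$$
Hence $Z^k=(z^k,x_0^k,s_0^k)$ is strictly feasible for (7) with data $t_k(b,c)$. In particular, (7) is strictly feasible.

By (10) and (5), $[\bar z,D_k]=-[z^k-\bar z,D_k]$, that is, $[z^k,D_k]=0$. Together with (9), this shows that $Z^k\to Z^{k+1}$ is balanced. The relative changes of the old variables are $O(\varepsilon)$, so the size of the step is $\sigma_k$.

In case (i) we have $1-\gamma=(t_k/t_{k+1})(1-\sigma_k)$. By Lemma 2.3 with $\beta=t_k/t_{k+1}$, the pairs $Z^k/t_k$ are the affine scaling iterates. They converge to $(\bar z,0,0)$, where the gap is $\bar x^T\bar s>0$.

In case (ii), uniqueness in (1) shows that $Z^{k+1}-Z^k$ is the feasibility direction for the data $\bar t(b,c)$, multiplied by $h_k/(t_k-\bar t)<1$. Its size is $\gamma$, so it is the step of Algorithm 1. The residuals are proportional to $t_k-\bar t$, which tends to $1-\bar t>0$. □

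### 4.4. The counterexamples

**Theorem 4.4.** (a) For every $\gamma_*\in(0,1)$ there is a nonempty open set of data $(A,b,c)$ of strictly feasible linear programs, with six equations and eleven variables, having the following property. On each of these programs, and for every constant fraction $\gamma\in[\gamma_*,1)$, each of the two methods fails from some starting point. The set contains primal and dual nondegenerate programs with rational data.

(b) For every constant fraction $\gamma\in(0,1)$ and each of the two methods, there are a strictly feasible linear program and $\xi>0$ such that the method fails from $x^0=s^0=\xi e$. For affine scaling this point is on the central path. For the feasibility method, some optimal pair satisfies $x^*+s^*\le\xi e$, as assumed in [7, 9].

*Proof.* (a) Choose $\rho\in(3/4,1)$ with $\rho^{10}>1-\gamma_*^2$. By Lemma 4.1 there is a vector $\varphi$ satisfying (8) with $f(u_4)=1$. Lemma 4.3 gives one program with the required property. For the feasibility method, take $\bar t=1/2$ and double all iterates.

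We show that the property persists. Row operations, and adding multiples of rows to the cost, do not change the iterates. They bring any nearby program into the form (7), with nearby $A,b,c,\varphi$. So it suffices to recover (8) after such a perturbation.

For $z\in\mathbb R\bar z+\mathcal M$ near $\bar z$, define $u_1(z)\in\bar z+\mathcal M$ by $[z,u_1(z)]=0$. Define the product by (5) with $z$ in place of $\bar z$, and the other $u_i(z)$ as before. Differentiation at $\bar z$ in a direction $\zeta$ gives $u_1'=\zeta\star u_1$. For fixed $z_1,z_2$ it gives $(z_1\star z_2)'=\zeta\star(z_1\star z_2)$. Hence the derivative of $u_i$ along $u_j$ is a sum of products of $i+j$ copies of $u_1$.

By (8), the Jacobian of the four functions
$$f(z),\quad f(u_1(z)),\quad f(u_2(z)),\quad f(u_3(z))$$
along the directions $u_4,u_3,u_2,u_1$ is therefore triangular. Its diagonal entries are
$$f(u_4)=1,\qquad f(u_4)=1,\qquad f(2u_4+u_{22})=1-\omega,\qquad f(4u_4+u_{22})=3-\omega.$$
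None is zero. So for all nearby data the four functions have a common zero near $\bar z$. They are homogeneous in $z$, and the zero can be scaled to a strictly feasible pair.

At this pair $f(u_4)\ne0$, and $f(u_{22})/f(u_4)$ is close to $-(1+\omega)$. Since (6) is strictly increasing, (8) holds for a nearby value of $\rho$. Lemma 4.3 applies again. Finally, nondegenerate rational data are dense.

(b) Take $\gamma_*=\gamma$ and $\rho$ as above. Let $\bar z$ vary among the strictly feasible pairs near that of Lemma 4.1. Choose $\varphi$ analytically in $\bar z$ so that (8) holds with $f(u_4)=1$. Then the solution of (12) is analytic in $(\varepsilon,\bar z)$, and $z^0=\bar z$ when $\varepsilon=0$.

The map $(\varepsilon,\bar z)\mapsto(\varepsilon,x^0s^0)$ has an invertible derivative at $\varepsilon=0$, because $[\bar z,\cdot\,]$ is bijective on $\mathcal M$. We can therefore arrange that $\varepsilon>0$ and the ten components of $x^0s^0$ are rational. The eleventh product is $\varepsilon^{10}$. Hence the eleven initial products are $N_i\mu$, with positive integers $N_i$ and some $\mu>0$.

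Replace the $i$th variable by $N_i$ copies constrained to be equal. Dual slacks are feasible for the new program exactly when their sums over the copies are feasible for the old one. Give each copy the primal value $x_i^k$ and the dual slack $s_i^k/N_i$. This preserves feasibility for $t_k(b,c)$, balance, and the size of every step. Thus the new sequence again gives a failing run, and now all initial products are equal.

A diagonal scaling $(x_i,s_i)\mapsto(x_i/a_i,a_is_i)$, under which Algorithm 1 is invariant, turns the starting point into $(\xi e,\xi e)$. For the feasibility method, the optimal pairs for the data $\bar t(b,c)$ scale with $\bar t$. A small $\bar t$ therefore gives $x^*+s^*\le\xi e$. □

The iterates depend continuously on the starting point. So, on the fixed programs in (b), the number of iterations needed to reach a sufficiently small fixed accuracy exceeds any given bound throughout some neighborhood of $(\xi e,\xi e)$.

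## 5. NONPOLYHEDRAL CONES

### 5.1. The NT step for matrices of order two

As in [13, 14], the examples below use the curvature of the boundary. Consider the Hermitian matrices

$$X=\begin{pmatrix}1&\zeta\\ \bar\zeta&|\zeta|^2+p^2\end{pmatrix},\qquad S=\begin{pmatrix}|\eta|^2+q^2&-\eta\\-\bar\eta&1\end{pmatrix},\qquad p,q>0. \tag{13}$$

Thus $\det X=p^2$, $\det S=q^2$ and $\langle X,S\rangle=p^2+q^2+|\zeta-\eta|^2$. Put $\kappa=(\zeta-\eta)/(p+q)$.

**Lemma 5.1.** Suppose that $(\Delta X,\Delta S)$ satisfies the last equation of (1), with $\Delta X_{11}=\Delta S_{22}=0$. Then, for some $u\in\mathbb C$,
$$\Delta\zeta=p(u-\chi\kappa/2),\qquad\Delta\eta=q(u+\chi\kappa/2),$$
and

$$\begin{aligned}\det(X+\alpha\Delta X)/p^2&=1-\chi\alpha-2\alpha\operatorname{Re}(\bar\kappa u)-\alpha^2|u-\chi\kappa/2|^2,\\ \det(S+\alpha\Delta S)/q^2&=1-\chi\alpha+2\alpha\operatorname{Re}(\bar\kappa u)-\alpha^2|u+\chi\kappa/2|^2.\end{aligned} \tag{14}$$

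*Proof.* Let $N$ be unit lower triangular. The change $(X,S)\mapsto(NXN^*,N^{-*}SN^{-1})$ preserves the NT equation and all quantities in the statement. It translates $\zeta$ and $\eta$ by the same arbitrary amount. So we may assume $\zeta=p\kappa$ and $\eta=-q\kappa$.

With $\ell=\sqrt{1+|\kappa|^2}$, the scaling point is then $W=\operatorname{diag}(1/(q\ell),\,p\ell)$. The entries of $\Delta X+W\Delta S\,W=-\chi X$ give
$$\Delta S_{11}=-\chi S_{11},\qquad\Delta X_{22}=-\chi X_{22},\qquad\Delta\zeta/p-\Delta\eta/q=-\chi\kappa.$$
The last equation defines $u$. Expanding the determinants gives (14). □

### 5.2. Sharpness of the threshold

The positive semidefinite Hermitian matrices of order two form the second-order cone of dimension four.

**Theorem 5.2.** Suppose that $\gamma_k\ge Ck^{-1/2}$ for all large $k$, where $C>1$. Then each method fails from some starting point on the strictly feasible problem
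$$\min\{X_{22}:\ X_{11}=1,\ \operatorname{Im}X_{12}=0,\ X\succeq0\}.$$

*Proof.* Put $\pi_k=\prod_{j<k}(1-\gamma_j^2)^{1/2}$, so that $\pi_k=O(k^{-C^2/2})$. For large $k$,
$$\gamma_k\pi_k\le\sqrt k\,\gamma_k^2\pi_k\le2\sqrt k\,(\pi_k-\pi_{k+1}).$$
The sum of $\gamma_k\pi_k$ over $N\le k<2N$ is thus $O(N^{(1-C^2)/2})$. Hence $\Gamma=\sum\gamma_k\pi_k$ is finite.

The dual constraints are $S_{22}=1$ and $\operatorname{Re}\eta=0$. In both cases below we start from (13) with $p=q=1$ and a real parameter $a>\Gamma$.

For $\chi=0$ take $\zeta=\eta=ia$ and $p=q$. Then $\kappa=0$, and the linear constraints give $\Delta\zeta=\Delta\eta=-ia$. Both determinants become $p^2-\alpha^2a^2$. The form of the pair is preserved, with $p_k=\pi_k$ and $a_{k+1}=a_k-\gamma_k\pi_k$. Thus $a_k\ge a_0-\Gamma>0$, and the method never stops.

For $\chi=1$ take $\zeta=a$, $\eta=ia$ and $p=q$. Here $\Delta\zeta$ is real and $\Delta\eta$ is imaginary. Lemma 5.1 gives $\Delta\zeta=-a/2$, $\Delta\eta=-ia/2$ and $\operatorname{Re}(\bar\kappa u)=0$. Both determinants become $p^2(1-\alpha)-\alpha^2a^2/4$, so the form of the pair is again preserved. From $\bar\alpha_k^2a_k^2/4=p_k^2(1-\bar\alpha_k)$ we obtain
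$$p_{k+1}^2=p_k^2\big(1-\gamma_k^2-\gamma_k(1-\gamma_k)\bar\alpha_k\big)\le(1-\gamma_k^2)p_k^2,\qquad a_{k+1}\ge a_k-\gamma_kp_k.$$
Hence the gap stays above $2(a_0-\Gamma)^2$. □

### 5.3. Failure from an open set

For real symmetric $X$ of order two, consider

$$\min\{X_{22}:\ X_{11}=1,\ X_{12}-x=1,\ X\succeq0,\ x\ge0\}. \tag{15}$$

Its strictly feasible pairs are given by (13) with real $\zeta>1$ and $\eta>0$, together with $x=\zeta-1$ and the dual slack $s=2\eta$. The optimal pair is unique and strictly complementary. It has $\zeta=\eta=1$ and $p=q=0$.

**Theorem 5.3.** For every $\gamma_*\in(0,1)$ there is a nonempty open set of strictly feasible pairs of (15) with the following property. From each of them, and for all fractions $\gamma_k\in[\gamma_*,1)$, the affine scaling method converges to a pair in which neither the primal nor the dual point is optimal.

*Proof.* Put $\theta=\zeta-\eta$, $t=p/(p+q)$ and $U=(p+q)u$. By Lemma 5.1,
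$$\Delta\zeta=t(U-\theta/2),\qquad\Delta\eta=(1-t)(U+\theta/2).$$
The scalar block of (1) reads $\Delta\zeta/(\zeta-1)+\Delta\eta/\eta=-1$. It determines $U$ as a continuous function of $\zeta>1$, $\eta>0$ and $t\in[0,1]$. At $(\zeta,\eta)=(5/4,1/4)$ it gives $U=t-3/4$.

Choose a closed disc $\mathcal D$ about this point, of radius at most $1/20$, on which $|U-t+3/4|\le1/20$ for all $t$. Consider an iterate with $(\zeta,\eta)\in\mathcal D$ and $p+q<1/40$. Then $1/2\le\theta\le2$, $|U|\le1$ and $|\Delta\zeta|,|\Delta\eta|\le2$. The scalar variables therefore stay positive for $\alpha<1/10$.

Both expressions in (14) are positive for $0\le\alpha\le(p+q)^2/10$, and their sum is at most $2-\alpha^2\kappa^2/2$. Hence the matrix block limits the step, and

$$\gamma_*(p+q)^2/10\le\alpha_k\le4(p+q). \tag{16}$$

The bound on the sum also shows that neither determinant can more than double.

By Lemmas 2.3 and 3.1(i), applied to the matrix block, the step multiplies $p^2q^2$ by at most
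$$\beta^2(1-\sigma^2)=(1-\gamma_k)(1+\gamma_k-\alpha_k)\le1-\gamma_*^2.$$
Put $\varrho=1-\gamma_*^2/100$ and $M_k=\max(p_k^2,q_k^2)$. As long as the iterates satisfy the assumptions above, $p_kq_k\le\varrho^kM_0$. We distinguish two cases.

- If $1/10\le p_k/q_k\le10$, then $M_{k+1}\le2M_k\le20p_kq_k\le20\varrho^kM_0$.
- If $p_k>10q_k$, then $U\ge1/10$. If $q_k>10p_k$, then $U\le-1/10$. In either event, (14) and (16) show that the larger determinant is multiplied by at most $1-\gamma_*/100$. The smaller one becomes at most $M_k/50$. Hence $M_{k+1}\le\varrho M_k$.

It follows that $M_k\le21\varrho^kM_0$. By (16), each of $\zeta$ and $\eta$ moves by at most $16\sqrt{M_k}$ in step $k$. Their total movement is therefore at most a constant, depending only on $\gamma_*$, times $\sqrt{M_0}$.

Start with $(\zeta,\eta)$ in the open concentric disc of half the radius, and with $M_0$ sufficiently small. By induction, the assumptions hold at every iterate. The sequence converges, and its limit has $\zeta\ge6/5$ and $\eta\le3/10$. □

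## 6. CONCLUSIONS

The feasibility step of [9] and the NT affine scaling step preserve the spectrum of $v$ only to first order, the latter up to a scalar factor. Without centering, the second-order losses can stop either method. No constant fraction of the distance to the boundary prevents this, even for nondegenerate linear programs or for centered starting points. For the class of all strictly feasible symmetric cone problems, fractions eventually equal to $Ck^{-1/2}$ guarantee success exactly when $0<C\le1$.

Three questions are not settled here. We do not know whether the bad starting points of a linear program can have positive measure. We have not determined the critical rate of decay of $\gamma_k$ for LO alone. Finally, Theorem 3.3 proves convergence but gives no iteration bound.

## REFERENCES

[1] R. Bhatia and F. Kittaneh: On the singular values of a product of operators. SIAM J. Matrix Anal. Appl. *11* (1990), 272–277.

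[2] H. Bruin, R. Fokkink, G. Gu, and C. Roos: On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108, 2014.

[3] J. C. Butcher: Numerical Methods for Ordinary Differential Equations. Wiley, Chichester 2003.

[4] J. Faraut and A. Korányi: Analysis on Symmetric Cones. Oxford University Press, New York 1994.

[5] C. A. Fuchs and C. M. Caves: Mathematical techniques for quantum communication theory. Open Syst. Inf. Dyn. *3* (1995), 345–356.

[6] M. S. Gowda, J. Tao, and M. Moldovan: Some inertia theorems in Euclidean Jordan algebras. Linear Algebra Appl. *430* (2009), 1992–2011.

[7] G. Gu, M. Zangiabadi, and C. Roos: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. European J. Oper. Res. *214* (2011), 473–484.

[8] U. Hirzebruch: Der Min-Max-Satz von E. Fischer für formal-reelle Jordan-Algebren. Math. Ann. *186* (1970), 65–69.

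[9] B. Kheirfam and N. Mahdavi-Amiri: New complexity analysis of a full Nesterov–Todd step infeasible interior-point algorithm for symmetric optimization. Kybernetika *49* (2013), 883–896.

[10] H. Mansouri and C. Roos: Simplified $O(nL)$ infeasible interior-point algorithm for linear optimization using full-Newton steps. Optim. Methods Softw. *22* (2007), 519–530.

[11] W. F. Mascarenhas: The affine scaling algorithm fails for stepsize 0.999. SIAM J. Optim. *7* (1997), 34–46.

[12] R. D. C. Monteiro, I. Adler, and M. G. C. Resende: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. *15* (1990), 191–214.

[13] M. Muramatsu: Affine scaling algorithm fails for semidefinite programming. Math. Program. *83* (1998), 393–406.

[14] M. Muramatsu and R. J. Vanderbei: Primal-dual affine-scaling algorithms fail for semidefinite programming. Math. Oper. Res. *24* (1999), 149–175.

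[15] Y. E. Nesterov and M. J. Todd: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. *22* (1997), 1–42.

[16] C. Roos: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. *16* (2006), 1110–1136.

[17] S. H. Schmieta and F. Alizadeh: Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. *96* (2003), 409–438.

[18] T. Tsuchiya and M. Muramatsu: Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. SIAM J. Optim. *5* (1995), 525–551.

[19] L. Tunçel: Constant potential primal-dual algorithms: a framework. Math. Program. *66* (1994), 145–159.

[20] R. J. Vanderbei, M. S. Meketon, and B. A. Freedman: A modification of Karmarkar's linear programming algorithm. Algorithmica *1* (1986), 395–407.

[21] M. V. C. Vieira: Jordan Algebraic Approach to Symmetric Optimization. Ph.D. Thesis, Delft University of Technology 2007.
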